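# Wasserstein Acceleration Without Densities: Consistency and Minimax Rates for Neural Wasserstein Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Wasserstein Splines approximate the intrinsic acceleration of a population by differentiating a ridge projection of particle velocities. Banerjee, Lee and Moosmüller proved consistency for Fourier dictionaries, assuming exact moments and densities bounded above and below. We remove both assumptions by rescaling the dictionary with Sobolev weights. For tangent velocities in $H^s$, $s>1+d/2$, the surrogate then converges for arbitrary marginals, including singular and atomic ones. An upper density bound alone gives the earlier acceleration rate $N^{1-s}$ at cutoff $N$, and improves the energy rate from $N^{1-s}$ to $N^{-\min(s,2s-2)}$. The original normalization admits no such guarantee for singular marginals. For $s>2+d/2$ and motion that is smooth in time, a batch of $B$ particles gives acceleration error $B^{-(s-1)/(2s+d)}$ with no density assumption, and a faster rate on low-dimensional supports. These rates are minimax optimal. The upper bounds also allow an arbitrary Sobolev-bounded block of learned potentials.

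## 1 Introduction

A population has an intrinsic acceleration whenever a smooth gradient field transports it, whether or not it has a density. The Neural Wasserstein Splines (NWSP) of Banerjee, Lee and Moosmüller (2026) approximate this acceleration from particle paths. They regress particle velocities on a dictionary of gradients and differentiate the fit in time.

Their consistency result (Theorem 3 there) concerns the torus and the $L^2$-orthonormal Fourier dictionary with cutoff $N$. It assumes exact moments, a ridge $\lambda=O(N^{-s})$, a tangent velocity in $C^1([0,1];H^s)$ with $s>1+d/2$, and a density in $C^1([0,1];L^\infty)$ bounded away from zero. The errors are then $O(N^{-s})$ for the velocity and its time derivative, and $O(N^{1-s})$ for the acceleration and its energy.

The authors identify exact moments and positive densities as limitations, and both matter. NWSP estimates moments from minibatches. Its latent dimension is at most 16, so its marginals are singular in higher dimensions. The earlier proof bounds the time and space derivatives of the velocity error separately. This is impossible for a singular population, which does not determine derivatives transverse to its support.

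Acceleration, however, involves only the derivative along the flow. We estimate that derivative directly, by testing the normal equations with a transported field. The required cancellation survives regularization when the ridge is a Sobolev norm. The only change to the method is a rescaling of the dictionary columns.

**Contributions.** **(i) Consistency without densities.** Theorem 1 covers arbitrary marginals and learned potentials, needs one fewer spatial derivative of $\partial_tv$, and improves the energy rate. Proposition 2 shows that it fails for the orthonormal dictionary. **(ii) Finite batches.** Theorem 3 gives high-probability acceleration bounds that need no density and improve on low-dimensional supports. **(iii) Optimality.** Theorem 4 gives matching lower bounds, even for estimators that observe whole paths.

### 1.1 Related work

**Wasserstein splines.** Benamou et al. (2019) and Chen et al. (2018) introduced second-order models for measure-valued curves, and Justiniano et al. (2024) discretized the intrinsic energy in time. The surrogate studied here, its representation invariance, and a deterministic stability bound are due to Banerjee et al. (2026). That bound gives no sampling rate.

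**Velocity and derivative estimation.** The velocity fit is a finite-dimensional form of Action Matching (Neklyudov et al., 2023). Yi et al. (2026) determine minimax rates for the tangent velocity from snapshots and trajectories, for densities bounded above and below. Our target is the acceleration, and our data are particle positions with their time derivatives. The exponent $(s-1)/(2s+d)$ is classical for regression derivatives under a positive design density (Stone, 1982).

**Sources of the techniques.** Ambrosio and Gigli (2008) use transported potentials to compare tangent spaces along a curve; our test field is a regularized, finite-dimensional version of that idea. The Sobolev transport estimate goes back to Kato (1972). The sampling analysis builds on the effective dimension of Caponnetto and De Vito (2007), and Hamm and Steinwart (2021) obtain kernel learning rates in terms of covering dimension. The energy bound uses duality in the manner of Aubin and Nitsche (see Brenner and Scott, 2008).

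## 2 Preliminaries

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure $dx$. Write $\langle l\rangle=(1+|l|^2)^{1/2}$ and $\|u\|_{H^r}^2=\sum_l\langle l\rangle^{2r}|\hat u_l|^2$. Let $P_N$ be Fourier truncation to $\|l\|_\infty\le N$, and let $\|\cdot\|_\rho$ be the $L^2(\rho)$ norm. Gradient fields are gradients of periodic potentials. Fix $s>1+d/2$ and $R\ge1$, and set
$$\nu=s-d/2>1,\qquad s_\alpha=\nu+\alpha/2\quad(0\le\alpha\le d).$$
Thus $s_d=s$. Constants $C$ depend only on $d,s,R$.

**Intrinsic velocity and acceleration.** We always assume:

**(V)** The weakly continuous curve of probability measures $(\rho_t)_{t\in[0,1]}$ solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ for a gradient field $v$ of norm at most $R$ in $C([0,1];H^s)\cap C^1([0,1];H^{s-1})$.

Then $v$ is the tangent velocity, and the intrinsic acceleration is $a=\partial_tv+Dv\,v$. The flow of $v$ carries each marginal to every other (Ambrosio et al., 2008, Proposition 8.1.8).

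**The differentiated projection.** Let $X_t$ be a random $C^2$ path with marginals $\rho_t$. At a fixed time, write $(X,U,W)=(X_t,\dot X_t,\ddot X_t)$. A dictionary $F(x)\in\mathbb R^{d\times M}$ has $C^1$ gradient fields as columns. Let $\widehat{\mathbb E}$ denote either the exact expectation or the average over $B$ independent particles. With $F=F(X)$ and $\dot F=DF(X)[U]$, the moments are
$$\hat A=\widehat{\mathbb E}[F^\top F],\quad \hat b=\widehat{\mathbb E}[F^\top U],\quad \hat A'=\widehat{\mathbb E}[\dot F^\top F+F^\top\dot F],\quad \hat b'=\widehat{\mathbb E}[\dot F^\top U+F^\top W].$$
NWSP solves
$$(\hat A+\lambda I)c=\hat b,\qquad(\hat A+\lambda I)\dot c=\hat b'-\hat A'c,\tag{1}$$
and returns $v_M=Fc$ and $a_M=F\dot c+Dv_M\,v_M$.

The exact moments are $\int F^\top F\,d\rho_t$, $\int F^\top v_t\,d\rho_t$ and their time derivatives. For exact moments we may therefore let the particles follow the flow of $v$.

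**Dimension of the marginals.** Rates are expressed through two conditions, required for all $t$ and $0<h\le1$:

**(M$_\alpha$)** Every ball of radius $h$ has $\rho_t$-mass at most $Rh^\alpha$.

**(C$_k$)** The support of $\rho_t$ can be covered by at most $Rh^{-k}$ balls of radius $h$.

Here $0\le\alpha\le k\le d$. *Every* curve satisfies (M$_0$), and also (C$_d$) once $R$ exceeds a dimensional constant. Condition (M$_d$) is an upper density bound. Bounded densities on uniformly regular compact $k$-dimensional submanifolds satisfy (M$_k$) and (C$_k$).

**Regularity in time.** Only the finite-batch results use the next condition, in which $p=\lceil\nu\rceil$.

**(P)** The first two derivatives of the paths are bounded by $R$. At the time $t$ considered, at least one of the following holds:

1. $k=d$ and $\rho_t\ge R^{-1}dx$.
2. The time $t$ lies in a closed interval $I$ of length at least $1/R$ on which the paths are $C^p$, with derivatives of orders $1,\dots,p$ bounded by $R$, and $\|v\|_{C^{p-1}(I\times\mathbb T^d)}\le R$.

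When $\nu\le2$, the second alternative follows from (V) after enlarging $R$. For every $p$, its requirement on paths holds for cubic splines with bounded control points, on each knot interval.

## 3 The Sobolev-Weighted Surrogate

### 3.1 Rescaling the dictionary

Choose one frequency from each pair $\pm l$ with $0<\|l\|_\infty\le N$. The *Fourier block of order $r$* consists of the gradients of
$$\frac{\sqrt2\cos(l\cdot x)}{|l|\langle l\rangle^r},\qquad\frac{\sqrt2\sin(l\cdot x)}{|l|\langle l\rangle^r}.$$
These columns are orthonormal in $H^r$. Their span does not depend on $r$, and the earlier consistency theorem uses $r=0$.

A *dictionary of order $r$* consists of this block and any $K\ge0$ further columns $\nabla g_j$ with $\sum_j\|\nabla g_j\|_{H^s}^2\le1$. The $g_j$ may be learned, as in the variant NWSP-N of Banerjee et al. They must be independent of the projection batch and frozen during time differentiation.

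### 3.2 Theoretical guarantees

All proofs are in Appendix A.

**Does consistency require a density?** Not for the rescaled dictionary.

**Theorem 1 (Consistency for arbitrary marginals).** *Assume (V) and (M$_\alpha$). Use exact moments, a dictionary of order $s$, and $\lambda=N^{-2s_\alpha}$. For every $t$ and $N\ge1$,*
$$\|v_M-v\|_{\rho_t}\le CN^{-s_\alpha},\qquad\|a_M-a\|_{\rho_t}\le CN^{1-s_\alpha},\tag{2}$$
$$\big|\|a_M\|_{\rho_t}^2-\|a\|_{\rho_t}^2\big|\le CN^{-\min(s_\alpha,\,2s_\alpha-2)}.\tag{3}$$

Taking $\alpha=0$ gives convergence for every curve satisfying (V), in the full range $s>1+d/2$. Taking $\alpha=d$ gives the earlier acceleration rate with no lower bound on $\rho_t$ and no bound on $\partial_t\rho_t$. Integrating (3) in time gives a strictly faster energy rate than before. Under the hypotheses of the earlier theorem, this faster rate also holds for its orthonormal dictionary (Appendix A.3).

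**Does the rescaling matter?** The orthonormal dictionary can fail for a fixed analytic velocity.

**Proposition 2 (Failure of the orthonormal dictionary).** *On $\mathbb T^2$ there is a time-independent trigonometric gradient field $v$ with the following property. For every large even $N$ there is an initial measure $\rho_0$ for which the Fourier block of order $0$, with exact moments, gives*
$$\|a_M-a\|_{\rho_0}\ge1/20\qquad\text{for every }\lambda\in(0,1].$$

On these same curves, the bound of Theorem 1 decays like any prescribed power of $N$, because $s$ may be chosen freely.

**How large must the batch be?**

**Theorem 3 (Finite batches).** *Assume (V), (C$_k$) and (P), and compute the moments from $B$ independent particles.*

*(a) Assume also (M$_\alpha$), and choose the dictionary and ridge as in Theorem 1. Then (2) holds with probability at least $1-2\exp(-BN^{-2s_\alpha-k}/C)$.*

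*(b) Suppose instead that $s>2+d/2$. For $0<h\le1$, use a dictionary of order $s-1$, the ridge $\lambda=h^{2s_k-2}$, and any cutoff with $N^{\nu-2}\ge\lambda^{-1/2}$. Then*
$$\|a_M-a\|_{\rho_t}\le Ch^{s_k-1}$$
*with probability at least $1-2\exp(-Bh^{2s_k+k}/C)$.*

Let $B\ge C\log(2/\delta)$. Tuning $h$ in (b), or $N$ in (a) when $\alpha=k$, gives
$$\|a_M-a\|_{\rho_t}\le C\left(\frac{\log(2/\delta)}B\right)^{(s_k-1)/(2s_k+k)}\tag{4}$$
with probability at least $1-\delta$. For $k=d$, part (b) yields the exponent $(s-1)/(2s+d)$ with no restriction on the measure $\rho_t$.

**Can another estimator do better?**

**Theorem 4 (Lower bounds).** *Let $R$ be sufficiently large in terms of $d,s$, and fix $t$.*

*(a) Let $k\in\{1,\dots,d\}$ and let $B$ be large. For every estimator $\tilde a$ based on $B$ independent whole paths, there is a path law satisfying (V), (M$_k$), (C$_k$) and (P) under which*
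$$\|\tilde a-a\|_{\rho_t}\ge C^{-1}B^{-(s_k-1)/(2s_k+k)}$$
*with probability at least $1/2$. The paths can be straight lines, with $\rho_t$ uniform on a known $k$-dimensional subtorus.*

*(b) For $\alpha=d$ and $K=0$, each of the three bounds in Theorem 1 is attained up to a constant, for every large $N$, by some curve satisfying its hypotheses.*

## 4 Discussion and Conclusion

A singular population leaves some derivatives of its velocity undetermined, but it determines the combination that defines acceleration. Sobolev weights let the differentiated projection recover that combination. For $s>2+d/2$, the worst-case sampling rate over all marginals is the same as for a uniform marginal.

The results assume a smooth tangent velocity, and the sampling bounds assume bounded path derivatives. They do not show that a trained generator has these properties, or that training converges. For $1+d/2<s\le2+d/2$, we prove finite-batch consistency for arbitrary marginals, but obtain the optimal rate (4) only under (M$_k$). We also do not know whether the higher temporal smoothness in (P) is necessary.

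## Appendix A: Proofs and Approximation Conditions

**Standing notation.** We fix $t$ and write $\rho=\rho_t$. The symbol $\lesssim$ hides a constant $C$, and fields inside expectations are evaluated at $X$. We use that $H^\sigma$ is an algebra embedded in $C^0$ for $\sigma>d/2$, and that gradient fields have symmetric Jacobians. Define
$$e=v_M-v,\qquad\zeta=a+Dv\,v,\qquad\mathcal Lw=\nabla(v\cdot w),$$
$$\xi=U-v(X),\qquad\eta=W-a(X)-2Dv(X)\xi.$$
For a gradient field $w$ we have $\mathcal Lw=Dw\,v+Dv\,w$. By (V), both $a$ and $\zeta$ are gradient fields bounded in $H^{s-1}$. Under (P), $\xi$ and $\eta$ are bounded. For exact moments the particles follow the flow, so $\xi=\eta=0$.

### A.1 Transporting the normal equations

For every $C^1$ function $f$ and $C^1$ gradient field $w$,
$$\mathbb E[\xi\cdot\nabla f]=0,\qquad\mathbb E[\eta\cdot w+\xi\cdot Dw\,\xi]=0.\tag{5}$$
The first identity holds because $\mathbb E[U\cdot\nabla f]$ and $\int v\cdot\nabla f\,d\rho_t$ both equal $\frac d{dt}\int f\,d\rho_t$. For the second, differentiate $\mathbb E[\xi\cdot w]=0$ in time, using $\dot\xi=W-a-Dv\,\xi$ and $U=v+\xi$. Then subtract $\mathbb E[\xi\cdot\mathcal Lw]=0$.

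**Lemma 5 (Error identity).** *For any $T\in\mathbb R^{M\times M}$, put $Q=\mathcal LF-FT$ and $z=\dot c+Tc$, where $\mathcal L$ acts on columns. Then*
$$a_M-a=Fz-\zeta+Qc+De\,e.\tag{6}$$
*For every $q\in\mathbb R^M$ and $w=Fq$,*
$$\widehat{\mathbb E}[(Fz-\zeta+Qc)\cdot w]+\lambda z\cdot q=\lambda q\cdot(T+T^\top)c+\widehat{\mathbb E}[2e\cdot Dv\,w-e\cdot Qq]+\mathcal S(q),\tag{7}$$
*where*
$$\mathcal S(q)=\widehat{\mathbb E}\big[\eta\cdot w+\xi\cdot Dw\,\xi+\xi\cdot Qq-\xi\cdot\nabla(e\cdot w)\big].$$

*Proof.* By definition, $F\dot c=Fz+Qc-Dv_M\,v-Dv\,v_M$. Adding $Dv_M\,v_M-a$ gives (6).

Test the second equation in (1) with $q$, and subtract the first equation tested with $Tq$:
$$\widehat{\mathbb E}\big[(F\dot c+Dv_MU-W)\cdot w+(e-\xi)\cdot(Dw\,U-FTq)\big]+\lambda(\dot c-T^\top c)\cdot q=0.$$
Substitute
$$\begin{aligned}F\dot c+Dv_MU-W&=Fz-\zeta+Qc+De\,\xi-Dv\,\xi-Dv\,e-\eta,\\ Dw\,U-FTq&=Dw\,\xi-Dv\,w+Qq,\\ \dot c-T^\top c&=z-(T+T^\top)c.\end{aligned}$$
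The terms $-w\cdot Dv\,\xi$ and $\xi\cdot Dv\,w$ cancel by symmetry, leaving (7). ∎

### A.2 A bound for general dictionaries

Let $A=\int F^\top F\,d\rho$ and $A_\lambda=A+\lambda I$. Set
$$|q|_\lambda^2=q\cdot A_\lambda q=\|Fq\|_\rho^2+\lambda|q|^2,\qquad G=F(X)A_\lambda^{-1/2},\qquad G_1=DF(X)[\xi]A_\lambda^{-1/2}.$$
For matrices with $d$ rows, the operator and Frobenius norms agree up to a factor $\sqrt d$.

**Proposition 6 (Stability under transport).** *Let $0<\lambda\le1\le\Lambda$. Suppose that for some $T,c_v,c_\zeta$ and all $q$:*

- **(H1)** $\|Fq\|_{C^1}\lesssim|q|$.
- **(H2)** $\|T+T^\top\|\lesssim\Lambda$ *and* $\|Qq\|_\rho\lesssim\Lambda\sqrt\lambda\,|q|$.
- **(H3)** $|c_v|\lesssim1$, $\ \|Fc_v-v\|_\rho\lesssim\sqrt\lambda$, $\ |c_\zeta|\lesssim\Lambda$, *and* $\|Fc_\zeta-\zeta\|_\rho\lesssim\Lambda\sqrt\lambda$.

*Then, with exact moments,*
$$\|e\|_\rho\lesssim\sqrt\lambda,\qquad\|a_M-a\|_\rho\lesssim\Lambda\sqrt\lambda,\qquad|c|+\|De\|_\infty\lesssim1,\qquad|z|\lesssim\Lambda.\tag{8}$$
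*Suppose also that $|\xi|+|\eta|\lesssim1$ and that, for some $d_*\in[1,1/\lambda]$:*

- **(H4)** $\mathbb E\|G\|^2\lesssim d_*$, $\ \mathbb E\|G_1\|^2\lesssim\Lambda^2d_*$, *and* $\sup_x\|Q(x)\|^2\lesssim\Lambda^2\lambda d_*$.

*Then (8) holds for empirical moments with probability at least $1-2\exp(-B\lambda/(Cd_*))$.*

*Proof.* Put $e_v=Fc_v-v$ and $e_\zeta=Fc_\zeta-\zeta$. By (H1) and (H3),
$$\|e_v\|_{C^1}\lesssim1,\qquad\|e_\zeta\|_\infty\lesssim\Lambda,\qquad\|G\|+\|G_1\|\lesssim\lambda^{-1/2}.$$

*Concentration.* Stack the following arrays into one random vector $Z$:
$$Z_1=G^\top G,\qquad Z_2=\frac{Q^\top Q}{\Lambda^2\lambda},\qquad Z_3=\frac{|e_v|^2}\lambda+\frac{|e_\zeta|^2}{\Lambda^2\lambda},\qquad Z_4=\frac{G^\top\xi}{\sqrt\lambda},$$
$$Z_5=\frac{G^\top(\eta-De_v\,\xi)+G_1^\top(\xi-e_v)}{\Lambda\sqrt\lambda},\qquad Z_6=\frac{Q^\top\xi}{\Lambda\lambda},\qquad Z_7=\frac{G^\top G_1+G_1^\top G}\Lambda.$$
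By (5), $Z_4,\dots,Z_7$ have mean zero. Here we use that the columns of $Q$ are gradients, and that $w_1\cdot Dw_2\,\xi+w_2\cdot Dw_1\,\xi=\xi\cdot\nabla(w_1\cdot w_2)$.

For $i\in\{1,4,5,7\}$, the bounds above and (H4) give $|Z_i|\lesssim1/\lambda$ and $\mathbb E|Z_i|^2\lesssim d_*/\lambda$. The remaining arrays satisfy
$$|Z_2|\lesssim d_*,\qquad0\le Z_3\lesssim1/\lambda,\qquad\mathbb EZ_3\lesssim1,\qquad|Z_6|^2\lesssim d_*/\lambda.$$
Since $1\le d_*\le1/\lambda$, we obtain $|Z|\le\Gamma$ and $\mathbb E|Z|^2\le\Gamma$ with $\Gamma=Cd_*/\lambda$. Under these two bounds, the Hilbert-space Bernstein inequality (a consequence of Pinelis, 1994, Theorem 3.4) gives
$$\Pr\big(|\widehat{\mathbb E}Z-\mathbb EZ|>1/2\big)\le2e^{-B/(16\Gamma)}.$$

Work on the complementary event, which is automatic for exact moments. There, for all $q$,
$$\widehat{\mathbb E}|Fq|^2+\lambda|q|^2\asymp|q|_\lambda^2,\quad\widehat{\mathbb E}|Qq|^2\lesssim\Lambda^2\lambda|q|^2,\quad\widehat{\mathbb E}|e_v|^2\lesssim\lambda,\quad\widehat{\mathbb E}|e_\zeta|^2\lesssim\Lambda^2\lambda.\tag{9}$$

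*Velocity.* The first equation in (1) gives
$$q\cdot(\hat A+\lambda I)(c-c_v)=\widehat{\mathbb E}[(\xi-e_v)\cdot Fq]-\lambda c_v\cdot q.$$
By (9) and $|\widehat{\mathbb E}Z_4|\le1/2$, the right side is $O(\sqrt\lambda\,|q|_\lambda)$. Taking $q=c-c_v$ yields $|c-c_v|_\lambda\lesssim\sqrt\lambda$. Since $e=F(c-c_v)+e_v$, it follows that
$$|c|+\|De\|_\infty\lesssim1,\qquad\|e\|_\rho^2+\widehat{\mathbb E}|e|^2\lesssim\lambda.$$

*Acceleration.* With $\tilde q=A_\lambda^{1/2}q$, the same splitting of $e$ gives
$$\mathcal S(q)=\Lambda\sqrt\lambda\,\tilde q\cdot\widehat{\mathbb E}Z_5+\Lambda\lambda\,q\cdot\widehat{\mathbb E}Z_6-\Lambda\,\tilde q\cdot(\widehat{\mathbb E}Z_7)A_\lambda^{1/2}(c-c_v).$$
Hence $|\mathcal S(q)|\lesssim\Lambda\sqrt\lambda\,|q|_\lambda$ for all $q$ simultaneously. Take $q=z-c_\zeta$ in (7):
$$\widehat{\mathbb E}|w|^2+\lambda|q|^2=\widehat{\mathbb E}\big[(2Dv\,e-e_\zeta-Qc)\cdot w-e\cdot Qq\big]+\lambda q\cdot\big((T+T^\top)c-c_\zeta\big)+\mathcal S(q).$$
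By Cauchy–Schwarz, (9) and $\sqrt\lambda\,|q|\le|q|_\lambda$, each term on the right is $O(\Lambda\sqrt\lambda\,|q|_\lambda)$. Thus $|z-c_\zeta|_\lambda\lesssim\Lambda\sqrt\lambda$, and so $|z|\lesssim\Lambda$. Finally, (6) reads
$$a_M-a=F(z-c_\zeta)+e_\zeta+Qc+De\,e,$$
and each summand has $L^2(\rho)$ norm $O(\Lambda\sqrt\lambda)$. ∎

### A.3 Fourier approximation for arbitrary measures

**Lemma 7 (Fourier tails).** *For $\sigma>d/2$,*
$$\|u-P_Nu\|_\infty\lesssim N^{d/2-\sigma}\|u\|_{H^\sigma}.$$
*Under (M$_\alpha$), also $\|u-P_Nu\|_\rho\lesssim N^{(d-\alpha)/2-\sigma}\|u\|_{H^\sigma}$. The constants may depend on $\sigma$.*

*Proof.* The first bound is Cauchy–Schwarz on the Fourier series.

For the second, take $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $[-1,1]^d$, and set $\Psi_n(x)=\sum_l\chi(l/n)e^{il\cdot x}$. Poisson summation gives $|\Psi_n(x)|\lesssim n^d(1+n|x|)^{-d-1}$, where $|x|$ is the distance to zero on the torus. Summing over dyadic shells,
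$$\sup_y\int|\Psi_n(x-y)|\,d\rho(x)\lesssim n^{d-\alpha}.$$
If $f=P_nf$, then $f=\Psi_n*f$, so $|f|^2\lesssim|\Psi_n|*|f|^2$. Therefore $\|f\|_\rho\lesssim n^{(d-\alpha)/2}\|f\|_{L^2}$. Apply this to the blocks $(P_{2^{j+1}N}-P_{2^jN})u$ and sum over $j\ge0$. ∎

For a gradient field $u$, let $[u]\in\mathbb R^M$ be the coefficient vector of $P_Nu$ in the Fourier block, with zero learned coefficients. For a dictionary of order $r$ we have $F[u]=P_Nu$ and $|[u]|=\|P_Nu\|_{H^r}$. In Proposition 6 we choose
$$Tq=[\mathcal LFq],\qquad c_v=[v],\qquad c_\zeta=[\zeta],\qquad\text{so that}\quad Qq=(I-P_N)\mathcal LFq.\tag{10}$$
If $1+d/2<r\le s$, then $\|Fq\|_{H^r}\le\sqrt2|q|$, which gives (H1).

**Proof of Theorem 1.** The algebra property gives $\|\mathcal LFq\|_{H^{s-1}}\lesssim|q|$. Also $\|P_Nu\|_{H^s}\lesssim N\|u\|_{H^{s-1}}$. Hence $\|T\|+|c_\zeta|\lesssim N$ and $|c_v|\lesssim1$. Lemma 7 with $\sigma=s$ and $\sigma=s-1$ gives the remaining parts of (H2) and (H3) for $\Lambda=N$. Thus (8) proves (2).

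For the energy, take $q=[a]$ and $w=P_Na$. Then $|q|\lesssim N$ and $\|a-w\|_\rho\lesssim N\sqrt\lambda$. Since $\mathcal S=0$, equations (6) and (7) give
$$\langle a_M-a,w\rangle_\rho=\lambda q\cdot\big((T+T^\top)c-z\big)-\langle e,Qq\rangle_\rho+\langle(2Dv+De)e,w\rangle_\rho.\tag{11}$$
The first two terms on the right are $O(N^2\lambda)$. Replacing $w$ by $a$ on both sides costs $O(N^2\lambda)$, and $\|a_M-a\|_\rho^2\lesssim N^2\lambda$. Consequently,
$$\|a_M\|_\rho^2-\|a\|_\rho^2=2\langle(2Dv+De)e,a\rangle_\rho+O(N^2\lambda).\tag{12}$$
The inner product is $O(\sqrt\lambda)$ by (8), which proves (3). ∎

**The orthonormal dictionary with positive densities.** Assume the hypotheses of Banerjee et al. (2026, Theorem 3), recalled in Section 1. That theorem and its proof give
$$\|e\|_{L^2}\lesssim N^{-s},\qquad\|De\|_{L^2}+\|a_M-a\|_\rho\lesssim N^{1-s},\qquad|\dot c|\lesssim1.$$
Use (11) with $T=0$ and $w=P_Na$. Now $|q|+\|w\|_\infty\lesssim1$ and $\|Qq\|_\rho=\|\mathcal Lw\|_\rho\lesssim1+N^{2-s}$. Since $\lambda\lesssim N^{-s}$ and $\|a-w\|_\rho\lesssim N^{1-s}$, the energy error is again $O(N^{-s}+N^{2-2s})$.

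### A.4 Sampling without a density

The sampling noise involves the derivative $Dw(X)\xi$, for which no inverse inequality is available in $L^2(\rho)$. We instead express it through values of $w$ at several random points, each of which has law $\rho$.

**Lemma 8 (Effective dimensions).** *Assume (V), (C$_k$) and (P). Let the dictionary have order $r\in\{s,s-1\}$ with $\beta=r-d/2>1$. If $\lambda=h^{2\beta+k}$ and $0<h\le1$, then*
$$\mathbb E\|G\|^2\lesssim h^{-k},\qquad\mathbb E\|G_1\|^2\lesssim h^{-k-2}.$$

*Proof.* Let $w=Fq$, $w_h=P_{1/h}w$ and $j=\lfloor\beta\rfloor+1$. Cauchy–Schwarz on Fourier series gives
$$\|w-w_h\|_{C^i}\lesssim h^{\beta-i}|q|\ \ (i=0,1),\qquad\|w_h\|_{C^1}\lesssim|q|,\qquad\|w_h\|_{C^j}\lesssim h^{\beta-j}|q|.\tag{13}$$

*Values.* Cover the support by $O(h^{-k})$ balls of radius $h$. Let $\Pi$ be the orthogonal projection onto those $q$ for which all derivatives of $w_h$ of order below $j$ vanish at every center. This subspace has codimension $O(h^{-k})$. On it, Taylor's theorem and (13) give $|w|\lesssim h^\beta|q|$ throughout the support. Hence $\operatorname{tr}(\Pi A\Pi)\lesssim h^{2\beta}$. Since $AA_\lambda^{-1}\preceq I$ and $AA_\lambda^{-1}\preceq A/\lambda$,
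$$\mathbb E\|G\|^2\le\operatorname{tr}(AA_\lambda^{-1})\le\operatorname{rank}(I-\Pi)+\lambda^{-1}\operatorname{tr}(\Pi A\Pi)\lesssim h^{-k}.$$

*Derivatives under the first alternative in (P).* Here $k=d$, and
$$\|Dw\|_\infty\lesssim h^{-1-d/2}\|w\|_{L^2}+h^{\beta-1}|q|\lesssim h^{-1-d/2}|q|_\lambda.$$
This bounds $\|G_1\|$ as required.

*Derivatives under the second alternative.* After reversing time if necessary, $[t,t+1/(2R)]\subset I$. Let $Y_\tau$ be the point obtained by flowing $X_{t+\tau}$ backward along $v$ from time $t+\tau$ to time $t$. Then $Y_\tau$ has law $\rho$ for every $\tau$.

Lift locally to $\mathbb R^d$ and repeat this construction with two replacements. Use the Taylor polynomial of the path of degree $p-1$ at $t$, and the space–time Taylor polynomial of $v$ of degree $p-2$ at $(t,X)$. Call the resulting curve $\gamma(\tau)$. The polynomial coefficients lie in a fixed bounded set. By smooth dependence for ordinary differential equations, $\gamma$ is smooth on some $[0,\tau_1]$ with $\tau_1\gtrsim1$, with a deterministic bound on each derivative.

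All trajectories involved stay within $O(\tau)$ of $X$, where the two vector fields differ by $O(\tau^{p-1})$. Their starting points differ by $O(\tau^p)$. Gronwall's inequality and differentiation at zero give
$$|Y_\tau-\gamma(\tau)|\lesssim\tau^p,\qquad\gamma(0)=X,\qquad\gamma'(0)=\xi.$$

Set $\varphi=w_h\circ\gamma$ and $\epsilon=\tau_1h/j$. By (13), $|\varphi^{(j)}|\lesssim h^{\beta-j}|q|$. The one-sided difference formula that is exact for polynomials of degree $j-1$ therefore gives
$$|\varphi'(0)|\lesssim h^{-1}\sum_{i=0}^{j-1}|\varphi(i\epsilon)|+h^{\beta-1}|q|.$$
Because $p\ge\beta$, (13) also gives $|\varphi(i\epsilon)-w(Y_{i\epsilon})|\lesssim h^\beta|q|$ and $|\varphi'(0)-Dw(X)\xi|\lesssim h^{\beta-1}|q|$. Taking the supremum over $|q|_\lambda\le1$,
$$\|G_1\|\lesssim h^{-1}\sum_{i=0}^{j-1}\|F(Y_{i\epsilon})A_\lambda^{-1/2}\|+h^{\beta-1}\lambda^{-1/2}.$$
Each matrix in the sum has the law of $G$. Squaring and taking expectations proves the claim. ∎

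**Proof of Theorem 3(a).** Conditions (H1)–(H3) were verified with $\Lambda=N$ in the proof of Theorem 1. Put $h=\lambda^{1/(2\nu+k)}$ and $d_*=h^{-k}$. Since $\lambda=N^{-2\nu-\alpha}$ and $\alpha\le k$,
$$h^{-1}\le N,\qquad N^\alpha\le d_*\le\min(N^k,1/\lambda).$$
Lemma 8 gives the first two parts of (H4). Lemma 7 gives the third:
$$\sup_x\|Q(x)\|^2\lesssim N^{2-2\nu}=\Lambda^2\lambda N^\alpha\le\Lambda^2\lambda d_*.$$
Apply Proposition 6 and use $\lambda/d_*\ge N^{-2s_\alpha-k}$. ∎

**Proof of Theorem 3(b).** We verify the hypotheses with $\Lambda=1$ and the choices (10). Let $r=s-1>1+d/2$. For trigonometric polynomials $u$, we need Kato's estimate
$$|\langle(v\cdot\nabla)u,u\rangle_{H^r}|\lesssim\|u\|_{H^r}^2.\tag{14}$$
To check it, put $J=(1-\Delta)^{r/2}$. The inner product equals
$$-\tfrac12\int(\nabla\cdot v)|Ju|^2\,dx+\big\langle J(v\cdot\nabla)u-(v\cdot\nabla)Ju,\,Ju\big\rangle_{L^2}.$$
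The multiplier of the commutator satisfies
$$|\langle l\rangle^r-\langle m\rangle^r|\,|m|\lesssim|l-m|\langle m\rangle^r+\langle l-m\rangle^r|m|.$$
Young's inequality and $\sum_m|m||\hat f_m|\lesssim\|f\|_{H^r}$ now prove (14).

Split $Fq=u+u_1$ into its Fourier and learned parts. Then $\|u\|_{H^r}\le|q|$ and $\|u_1\|_{H^s}\le|q|$. Moreover,
$$q\cdot Tq=\langle u,\ (v\cdot\nabla)u+Dv\,u+\mathcal Lu_1\rangle_{H^r}=O(|q|^2)$$
by (14) and the algebra property. Thus $\|T+T^\top\|\lesssim1$.

Since $\|\mathcal LFq\|_{H^{s-2}}\lesssim|q|$, Lemma 7 gives $\sup_x\|Q(x)\|\lesssim N^{2-\nu}\le\sqrt\lambda$. This completes (H2). The fields $v$ and $\zeta$ are bounded in $H^r$, and their Fourier tails are uniformly $O(N^{1-\nu})$, so (H3) holds.

Finally, $\lambda=h^{2\beta+k}$ with $\beta=\nu-1>1$. Lemma 8 and the uniform bound on $Q$ give (H4) with $d_*=h^{-k-2}\le1/\lambda$. Proposition 6 applies with $\lambda/d_*=h^{2s_k+k}$. ∎

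### A.5 Lower bounds

**Proof of Theorem 4(a).** *Construction.* Work first on $\mathbb T^k$, with first coordinate vector $\mathbf e_1$. For $\omega\in\{0,1\}^{\{N+1,\dots,2N\}^k}$ and a small constant $\epsilon>0$, let
$$\theta(x)=\epsilon N^{-s_k-k/2}\sum_l\omega_l\cos(l\cdot x).$$
Then $\|\theta\|_\infty\le\epsilon$ and $\|\theta\|_{H^{s_k}}\lesssim\epsilon$. Draw $X$ uniformly. Given $X$, let $U$ take each of the values $\pm\mathbf e_1$ with probability $(1+\theta(X))/4$, and otherwise let $U=0$. Set $X_{t+\tau}=X+\tau U$. The density and flux are
$$\rho_{t+\tau}=1+\tfrac14\big[\theta(x-\tau\mathbf e_1)+\theta(x+\tau\mathbf e_1)\big]-\tfrac12\theta(x),$$
$$\mathbf j_{t+\tau}=\tfrac14\big[\theta(x-\tau\mathbf e_1)-\theta(x+\tau\mathbf e_1)\big]\mathbf e_1.$$

*Regularity.* The operator $\mathcal P=\nabla\Delta^{-1}\nabla\cdot$ is a contraction on every Sobolev space. At each time, the tangent velocity solves
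$$v+\mathcal P((\rho-1)v)=\mathcal P\mathbf j.\tag{15}$$
For $0\le i\le p-1$, the space $H^{s_k-i}(\mathbb T^k)$ is an algebra because $i<\nu$. In it, $\partial_\tau^i(\rho-1)$ and $\partial_\tau^i\mathbf j$ are $O(\epsilon)$. For small $\epsilon$, a Neumann series inverts the left side of (15) on all these spaces. Differentiating (15) inductively gives $\|v\|_{C^i([0,1];H^{s_k-i})}\lesssim\epsilon$.

If $k<d$, place the particles on $\mathbb T^k\times\{0\}$. Extend each Fourier mode of the velocity potential by
$$e^{il\cdot x}\ \mapsto\ e^{il\cdot x}\,(2\|l\|_\infty+1)^{k-d}\sum_{m\in\mathbb Z^{d-k},\ \|m\|_\infty\le\|l\|_\infty}e^{im\cdot y}.$$
By Parseval, this map is bounded from $H^\sigma(\mathbb T^k)$ to $H^{\sigma+(d-k)/2}(\mathbb T^d)$ for every $\sigma\ge0$. It preserves values at $y=0$ and has zero normal derivative there. The extended velocity is therefore $O(\epsilon)$ in $C^i([0,1];H^{s-i})$ for $i\le p-1$, and hence in $C^{p-1}([0,1]\times\mathbb T^d)$. All four conditions in the theorem hold.

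*Testing.* At time $t$ the marginal is uniform and $v=0$. Differentiating (15) gives, on the subtorus,
$$a=-\tfrac12\mathcal P(\partial_1\theta\,\mathbf e_1)=\frac\epsilon2N^{-s_k-k/2}\sum_l\omega_l\frac{l_1^2\,l}{|l|^2}\sin(l\cdot x).$$
The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{N^k/8}$ vectors $\omega$ at pairwise Hamming distance at least $N^k/8$. Their accelerations are separated by $\gtrsim\epsilon N^{1-s_k}$ in $L^2(\rho_t)$.

A path is determined by $(X,U)$. Its Kullback–Leibler divergence from the law with $\theta=0$ is at most the $\chi^2$ divergence, which equals $\|\theta\|_{L^2}^2\le\epsilon^2N^{-2s_k}$. Take $N=\lceil B^{1/(2s_k+k)}\rceil$. By Fano's inequality, every procedure for identifying $\omega$ has average error probability at least
$$1-\frac{\epsilon^2N^k+\log2}{(N^k/8)\log2}\ge\frac12$$
for small $\epsilon$ and large $B$. An estimator with error below half the separation would identify $\omega$. This proves (a). ∎

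**Proof of Theorem 4(b).** In the preceding construction take $k=d$, $\omega\equiv1$, and $N$ equal to the cutoff. At time $t$ we have $v=0$, and $a$ is orthogonal to the dictionary. Thus $c=\dot c=0$ and $a_M=0$. The acceleration error is $\asymp N^{1-s}$, and the energy error is $\asymp N^{2-2s}$.

For the remaining cases, let $\rho_t=1+\frac12\cos3Nx_1$, and transport it by
$$v_{t+\tau}=\big(\sin x_1+N^{-s}\cos3Nx_1+\tau(\cos x_1-\sin x_1\cos x_1)\big)\mathbf e_1.$$
Condition (V) holds uniformly in $N$. So does (M$_d$), because the flow is uniformly bi-Lipschitz. At time $t$, Fourier orthogonality gives $v_M=(1+2^s\lambda)^{-1}\sin x_1\,\mathbf e_1$. Hence, uniformly in $x$,
$$e=-N^{-s}\cos(3Nx_1)\,\mathbf e_1+O(N^{-2s}),\qquad a=\cos x_1\,\mathbf e_1+O(N^{1-s}).$$
The velocity error is $\asymp N^{-s}$. Also $De=O(N^{1-s})$ and $\partial_1v_1=\cos x_1+O(N^{1-s})$. For $s>2$, equation (12) therefore gives the energy difference $-(\frac12+o(1))N^{-s}$. ∎

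### A.6 Why the orthonormal dictionary fails

**Proof of Proposition 2.** Take
$$v=\nabla\big(\psi(x_2)\cos x_1\big),\qquad\psi(x)=\sin x+\tfrac12(1-\cos x).$$
Let $\rho_0$ put half its mass uniformly on the line $x_2=0$, and half uniformly on the $N+1$ points $(2\pi j/(N+1),\pi)$. All limits below are over even $N\to\infty$ and are uniform in $\lambda\in(0,1]$.

*Reduction.* The fit $v_M$ minimizes $\|w-v\|_{\rho_0}^2+\lambda\|w\|_{L^2}^2$ over the span of the dictionary. The quadratic part of this objective is invariant under reflection of $x_1$ and under its translation by $2\pi/(N+1)$. The fitted potential is therefore even in $x_1$, and contains only $x_1$-frequencies congruent to $\pm1$ modulo $N+1$. It has the form
$$u(x_2)\cos x_1+N^{-1}y(x_2)\cos Nx_1,$$
where $u$ and $y$ have degree at most $N$. Four times the objective equals
$$\begin{aligned}&u(0)^2+y(0)^2+(u(\pi)-y(\pi)-1)^2\\&+(u'(0)-1)^2+N^{-2}y'(0)^2+(u'(\pi)+N^{-1}y'(\pi)+1)^2\\&+2\lambda\int(u^2+u'^2+y^2+N^{-2}y'^2).\end{aligned}$$
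The first line involves only the even parts of $u$ and $y$, and the second only their odd parts. The two problems decouple.

*Odd parts.* The competitor $y=0$, $u=\frac2N\sum_{0<l<N,\ l\text{ odd}}l^{-1}\sin lx$ has zero residual and penalty $O(1/N)$. Hence the minimizer satisfies $u'(0)\to1$ and $y'(0)/N\to0$.

*Even parts.* Put $\kappa_n(x)=\sum_{|l|\le N}(1+l^2/n^2)^{-1}\cos lx$. The normal equations give
$$u_{\rm even}=m_1\kappa_1+m_3\kappa_1(\cdot-\pi),\qquad y_{\rm even}=m_2\kappa_N-m_3\kappa_N(\cdot-\pi),$$
where
$$2\lambda m_1=-u(0),\qquad2\lambda m_2=-y(0),\qquad2\lambda m_3=1-u(\pi)+y(\pi).$$
We have $|\kappa_1(\pi)|\le\kappa_1(0)=O(1)$. A Riemann sum gives $\kappa_N(0)/N\to\pi/2$. Grouping the alternating sum into second differences gives $\kappa_N(\pi)=1/2+O(1/N)$. The three equations therefore yield, in turn,
$$|m_1|\le|m_3|,\qquad m_2=\frac{1+o(1)}{\pi N}\,m_3,\qquad Nm_3\to\frac2\pi.$$
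In particular, $u(0)=O(1/N)$ and $y(0)=O(N^{-2})$.

Next, $\kappa_n''=n^2\big(\kappa_n-\sum_{|l|\le N}\cos lx\big)$, and the last sum equals $2N+1$ at $0$ and $1$ at $\pi$. Thus $u''(0)=O(1)$ and
$$y''(0)/N=N\big(y(0)-(2N+1)m_2+m_3\big)\to\frac2\pi-\frac4{\pi^2}.$$

*Acceleration.* Consider the second component of $a_M-a$ on the line $x_2=0$. Neither $F\dot c$ nor $a$ contains the $x_1$-frequency $N+1$. The coefficient of $\cos((N+1)x_1)$ therefore comes entirely from $\frac12\partial_2|v_M|^2$, and equals
$$\tfrac12\big(N^{-1}u'y'-uy\big)'(0)\to\frac1\pi-\frac2{\pi^2}>0.115.$$
By Bessel's inequality on the line, which has mass $1/2$, the norm $\|a_M-a\|_{\rho_0}$ is at least half the absolute value of this coefficient. It therefore exceeds $1/20$ for large $N$. ∎
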